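\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{As}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Remk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bph}{\bm{\phi}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bW}{\bm{W}}
\newcommand{\DT}{\bm{\Delta}\bm{\Theta}}
\allowdisplaybreaks

\begin{document}

\title{\Large\textbf{Finite-Sample Analysis of Decentralized Temporal-Difference Learning via Two Scalar Recursions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized temporal-difference (TD) learning lets a network of agents evaluate a policy from private rewards. The main theorem of Sun, Wang, Giannakis, Yang, and Yang states that, with linear features, Markovian samples, a constant stepsize $\alpha$ and no projection, the mean-square error decays geometrically to $\mathcal{O}(\alpha)$. We give a short proof that uses only the Markov property and geometric mixing. We write the current drift as the sum of its past increments, and condition each increment at the time when it becomes known. This bounds the Markovian bias by a scalar sequence that contracts as a consensus error does. Adding its recursion to that of the mean-square error proves the theorem. No mixing window, preliminary stability result or Poisson equation is needed. The bound covers the whole stepsize range of the original theorem and implies it with its explicit constants, after a necessary correction of a misprint in the rate.
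\end{abstract}

\section{INTRODUCTION}

A basic task in reinforcement learning is to estimate the long-run reward of a given policy from observed transitions. Temporal-difference (TD) learning \cite{sutton} does this with one cheap update per transition, and it handles large state spaces by fitting a linear combination of features. In its decentralized form, several agents watch the same environment, keep their rewards private, and average their parameters with those of their neighbors.

Asymptotic convergence of linear TD learning is classical \cite{tvr}. Finite-sample bounds are harder, because the current iterate is correlated with the current sample, and the resulting bias grows with the iterate. Early results for Markovian samples \cite{bhandari} and for networks \cite{doan} kept the iterates bounded by projection. Sun et al.\ \cite{sun} treated decentralized TD(0) without projection, using the multi-step Lyapunov function of \cite{multistep}. Their main result \cite[Thm.~3 and Prop.~2]{sun} is geometric convergence to a mean-square error of order $\alpha$, the stepsize. Its proof expands the iteration over a block of future steps, compares the block with its first iterate, and treats two phases of time separately.

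The network average follows single-agent TD(0), so any new proof must also be measured against the single-agent literature, where two methods dominate. The first conditions on the state one mixing time in the past \cite{srikant}; see also the survey \cite{chen}. The simplest version we know is Mitra's \cite{mitra}. It bounds the iterates on an initial window, bounds their movement over later windows, splits the bias into four terms, and proves boundedness by induction before deriving the rate. Since the window has length of order $\log(1/\alpha)$, this method gives an error of order $\alpha\log(1/\alpha)$, which is weaker than the statement in \cite{sun}.

The second method uses the Poisson equation of the chain \cite{bmp,kaledin,haque,lee} and avoids the logarithm. In particular, Haque and Maguluri \cite{haque} obtain an $\mathcal{O}(\alpha)$ bound for general stochastic approximation. Here one constructs a parameter-dependent solution of the equation and bounds its growth and Lipschitz constant. One then splits the noise into martingale, telescoping and remainder terms, and controls boundary terms of either sign. A further route, due to Guo and Hu \cite{guo}, gives exact error formulas for the decentralized algorithm through Markov jump linear systems, and extracts the small-$\alpha$ behavior by perturbation theory.

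The order of the bound below is therefore known, and our contribution is the proof. It attains that order without any of these constructions. To the usual one-step expansion of the squared error, it adds a single nonnegative scalar sequence. The contributions are as follows.
\begin{enumerate}
\item[c1)] We bound the Markovian bias by a discounted sum of past one-step changes (Lemma~\ref{lem:bias}). This reduces the problem to two scalar recursions, both valid from time zero (Lemma~\ref{lem:two}).
\item[c2)] We add the two recursions to obtain stability and the rate at once (Theorem~\ref{thm:markov}). We also check that the result contains that of \cite{sun}, including its stepsize range and constants (Proposition~\ref{prop:compare}).
\end{enumerate}
The ingredients have precedents. Telescoping a function of the past, so that each increment meets the current sample at its own lag, is a device from limit theory for dependent sequences; see Rio \cite{rio}. Coupled linear inequalities for an optimization error and a consensus error are standard in distributed optimization \cite{qu}. The split into average and disagreement and the proofs of Theorems~\ref{thm:consensus} and \ref{thm:iid} follow \cite{sun}, and are included for completeness.

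\section{DECENTRALIZED REINFORCEMENT LEARNING}

Fixing a policy in a Markov decision process yields a Markov chain $s(0),s(1),\ldots$ with transition matrix $P$ on a finite set $\cS$. We leave aside the deterministic case $|\cS|=1$. The value of state $s$ under a discount factor $\gamma\in[0,1)$ is approximated by $\bph^\top(s)\bth$, with $\bth\in\mathbb{R}^p$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The following assumption of \cite{sun} is in force throughout.

\begin{As}
The chain is irreducible and aperiodic, with stationary distribution $\pi$. The feature vectors span $\mathbb{R}^p$ and satisfy $\|\bph(s)\|\le1$. All rewards lie in $[0,r_{\max}]$.
\end{As}

The only outside result we use is the convergence theorem for finite irreducible aperiodic chains \cite[Thm.~4.9]{levin}: there are $\nu>0$ and $\rho\in(0,1)$ such that
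\begin{equation}\label{eq:mix}
\sum_{s'\in\cS}\big|P^j(s,s')-\pi(s')\big|\le\nu\rho^j,\qquad \forall s\in\cS,\ j\ge0.
\end{equation}
Taking $j=0$ and a state with $\pi(s)\le1/2$ shows that $\nu\ge1$. We put $\tau:=\nu/(1-\rho)\ge1$. This constant does not depend on the stepsize.

\subsection{Centralized Temporal Difference Learning}

For a transition $\xi=(s,s')$ with reward $R(\xi)$, let
\[
\bH(\xi):=\bph(s)\big[\gamma\bph(s')-\bph(s)\big]^\top,\qquad \bb(\xi):=R(\xi)\bph(s),
\]
so that $\|\bH(\xi)\|\le1+\gamma\le2$ and $\|\bb(\xi)\|\le r_{\max}$. On observing $\xi_k=(s(k),s(k+1))$, TD(0) sets
\begin{equation}\label{eq:td}
\bth(k+1)=\bth(k)+\alpha\big[\bH(\xi_k)\bth(k)+\bb(\xi_k)\big].
\end{equation}
Let $\E_\pi$ denote expectation when $\xi$ has law $\pi(s)P(s,s')$, and put $\bar{\bH}:=\E_\pi\bH(\xi)$ and $\bar{\bb}:=\E_\pi\bb(\xi)$. Both $s$ and $s'$ then have law $\pi$, so the Cauchy--Schwarz inequality gives, as in \cite{tvr},
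\[
\bx^\top\bar{\bH}\bx\le-(1-\gamma)\,\E_\pi\big[(\bph^\top(s)\bx)^2\big]<0,\qquad\forall\bx\ne\bm0.
\]
Hence $\bar{\bH}\bth^*+\bar{\bb}=\bm0$ has a unique solution $\bth^*$, and
\[
\lambda:=-\max_{\|\bx\|=1}\bx^\top\bar{\bH}\bx\quad\text{satisfies}\quad 0<\lambda\le1+\gamma\le2.
\]
As a function of the error $\bx=\bth-\bth^*$, the update direction is $\bg(\bx,\xi):=\bH(\xi)(\bx+\bth^*)+\bb(\xi)$. With $B:=2\|\bth^*\|+r_{\max}$, it obeys
\begin{equation}\label{eq:facts}
\begin{gathered}
\|\bg(\bx,\xi)\|\le2\|\bx\|+B,\qquad \|\bg(\bx',\xi)-\bg(\bx,\xi)\|\le2\|\bx'-\bx\|,\\
\E_\pi\langle\bx,\bg(\bx,\xi)\rangle\le-\lambda\|\bx\|^2.
\end{gathered}
\end{equation}

\subsection{Decentralized Temporal Difference Learning}

Now let $M$ agents observe the same transitions, while agent $m$ alone sees the reward $R_m(\xi_k)$. Starting from deterministic vectors $\bth_m(0)$, they run
\begin{equation}\label{eq:dtd}
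\bth_m(k+1)=\sum_{m'=1}^M W_{mm'}\bth_{m'}(k)+\alpha\big[\bH(\xi_k)\bth_m(k)+R_m(\xi_k)\bph(s(k))\big].
\end{equation}
Their target is the point $\bth^*$ associated with the mean reward $R:=\frac1M\sum_mR_m$.

\begin{As}
The weight matrix $\bW$ is doubly stochastic, and $w:=\|\bW-\frac1M\bm1\bm1^\top\|<1$.
\end{As}

Averaging \eqref{eq:dtd} over $m$ shows that $\bar{\bth}(k):=\frac1M\sum_m\bth_m(k)$ follows \eqref{eq:td} exactly. Thus $\bx_k:=\bar{\bth}(k)-\bth^*$ satisfies $\bx_{k+1}=\bx_k+\alpha\bg(\bx_k,\xi_k)$, and the mean-square error $e_k:=\E\|\bx_k\|^2$ satisfies
\begin{equation}\label{eq:expand}
e_{k+1}=e_k+2\alpha\,\E\langle\bx_k,\bg(\bx_k,\xi_k)\rangle+\alpha^2\,\E\|\bg(\bx_k,\xi_k)\|^2.
\end{equation}
All expectations are finite, since each $\bx_k$ takes finitely many values.

For the disagreement, let $\bm\Theta(k)$ have rows $\bth_m^\top(k)$, let $\bm r(k)$ have entries $R_m(\xi_k)$, and put $\bm\Delta:=\bm I-\frac1M\bm1\bm1^\top$. Since $\bm\Delta\bW=(\bW-\frac1M\bm1\bm1^\top)\bm\Delta$, we have
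\begin{equation}\label{eq:ds}
\DT(k+1)=\big(\bW-\tfrac1M\bm1\bm1^\top\big)\DT(k)+\alpha\,\DT(k)\bH^\top(\xi_k)+\alpha\,\bm\Delta\bm r(k)\bph^\top(s(k)).
\end{equation}

\section{NON-ASYMPTOTIC PERFORMANCE GUARANTEES}

We begin with the disagreement, which can be bounded on every sample path.

\begin{Thm}\label{thm:consensus}
If $0<\alpha\le(1-w)/4$, then for all $k\ge0$,
\[
\|\DT(k)\|_F\le(w+2\alpha)^k\|\DT(0)\|_F+\frac{2\alpha\sqrt M\,r_{\max}}{1-w}.
\]
\end{Thm}

The proof is in Appendix~\ref{app:consensus}. It remains to bound $e_k$, which we do first for independent samples and then for a single trajectory.

\subsection{The I.I.D. Setting}

When $\xi_k$ is independent of $\bx_k$ and has the stationary law, the middle term of \eqref{eq:expand} is at most $-2\alpha\lambda e_k$. This gives the next result, proved in Appendix~\ref{app:iid}. The Markovian analysis does not rely on it.

\begin{Thm}\label{thm:iid}
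Let the transitions $\xi_k$ be drawn independently with law $\pi(s)P(s,s')$. Put $\beta:=\max_\xi\|\bH(\xi)-\bar{\bH}\|$ and $L:=\|\bar{\bH}\|^2+3\beta^2$. If $0<\alpha\le\lambda/L$, then for all $k\ge0$,
\[
e_k\le(1-2\alpha\lambda+\alpha^2L)^k e_0+\frac{3(\beta^2\|\bth^*\|^2+r_{\max}^2)}{\lambda}\,\alpha.
\]
\end{Thm}

\subsection{The Markovian Setting}

From now on, the samples come from one trajectory with an arbitrary initial distribution. Given the past, the inner product in \eqref{eq:expand} has expectation $f_k(s(k))$, where
\begin{equation}\label{eq:f}
f_k(s):=\sum_{s'\in\cS}P(s,s')\,\big\langle\bx_k,\bg(\bx_k,(s,s'))\big\rangle.
\end{equation}
By \eqref{eq:facts}, the stationary average $\pi f_k:=\sum_s\pi(s)f_k(s)$ is at most $-\lambda\|\bx_k\|^2$. The difficulty is that the function $f_k$ and its argument $s(k)$ are dependent. The next lemma shows that this costs little when $f_k$ changes slowly. Here $\|f\|_\infty:=\max_s|f(s)|$.

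\begin{Lem}\label{lem:bias}
Let $f_0,f_1,\ldots:\cS\to\mathbb{R}$ be any random functions such that $f_j$ is determined by $s(0),\ldots,s(j)$. Define
\[
\delta_0:=\E\|f_0\|_\infty,\qquad \delta_{k+1}:=\rho\,\delta_k+\E\|f_{k+1}-f_k\|_\infty.
\]
Then $\big|\E[f_k(s(k))-\pi f_k]\big|\le\nu\delta_k$ for all $k\ge0$.
\end{Lem}

The proof, in Appendix~\ref{app:bias}, applies \eqref{eq:mix} to each increment $f_j-f_{j-1}$.

\begin{Remk}
A window argument charges each of the last $\mathcal{O}(\log(1/\alpha))$ increments in full, which produces its logarithm. Lemma~\ref{lem:bias} gives an increment of age $i$ the weight $\nu\rho^i$, and these weights sum to $\tau$. The Poisson method sums the same mixing coefficients over the future, which produces a signed function of the state and the iterate. Summing over the past produces just the number $\delta_k\ge0$.
\end{Remk}

For the functions \eqref{eq:f}, each increment comes from a single TD update. A one-step estimate therefore closes the system, as shown in Appendix~\ref{app:two}.

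\begin{Lem}\label{lem:two}
Let $\delta_k$ be the sequence of Lemma~\ref{lem:bias} for the functions \eqref{eq:f}. If $0<\alpha\le1/10$, then $\delta_0\le3(e_0+B^2)$ and, for all $k\ge0$,
\begin{align}
e_{k+1}&\le(1-2\alpha\lambda)e_k+2\alpha\nu\delta_k+5\alpha^2(e_k+B^2),\label{eq:e}\\
\delta_{k+1}&\le\rho\,\delta_k+11\alpha(e_k+B^2).\label{eq:d}
\end{align}
\end{Lem}

Adding $4\alpha\tau$ times \eqref{eq:d} to \eqref{eq:e} gives the main theorem; see Appendix~\ref{app:markov}.

\begin{Thm}\label{thm:markov}
If $0<\alpha\le\lambda/(50\tau)$, then for every initial distribution and all $k\ge0$,
\[
\E\big\|\bar{\bth}(k)-\bth^*\big\|^2\le2(1-\alpha\lambda)^k\big\|\bar{\bth}(0)-\bth^*\big\|^2+\frac{75\,\tau B^2}{\lambda}\,\alpha.
\]
\end{Thm}

Theorem~\ref{thm:consensus} transfers this bound to each agent; see Appendix~\ref{app:local}.

\begin{Prop}\label{prop:local}
If $0<\alpha\le\min\{\lambda/(50\tau),(1-w)/4\}$, then for every agent $m$ and all $k\ge0$,
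\begin{align*}
\E\|\bth_m(k)-\bth^*\|^2&\le4(w+2\alpha)^{2k}\|\DT(0)\|_F^2+8(1-\alpha\lambda)^ke_0\\
&\quad+\frac{8\alpha^2Mr_{\max}^2}{(1-w)^2}+\frac{300\,\tau B^2}{\lambda}\,\alpha.
\end{align*}
\end{Prop}

We finish by checking that the shorter proof loses nothing. In our notation, \cite[Thm.~3]{sun} asserts that, for $0<\alpha<\alpha_{\max}$,
\begin{equation}\label{eq:orig}
e_k\le c_5c_7^ke_0+C\alpha+\min\{1,c_7^{k-k_\alpha}\}(\alpha^2c_6+C),
\end{equation}
where
\[
c_7:=1-\frac{\alpha K\lambda}{2c_5},\qquad C:=\frac{2c_5c_8'}{K\lambda},\qquad k_\alpha:=\max\{k:\rho^k\ge\alpha\}.
\]
The block length $K$ and the nonnegative constants $\alpha_{\max},c_5,c_6,c_8'$ do not depend on $\alpha$. Appendix~\ref{app:compare} recalls what is needed of their definitions.

\begin{Remk}\label{rem:reading}
Three points about the statement in \cite{sun} need care. Our $-\lambda$ and $w$ are called eigenvalues of $\bar{\bH}$ and $\bW$ there. They are used, respectively, as the quadratic-form bound and the contraction factor defined above, and we read them that way. Also, $c_7$ is printed with $\alpha_{\max}$ in place of $\alpha$, although the proof in \cite{sun} uses $1-c_7=\alpha K\lambda/(2c_5)$. The printed version is false, as Appendix~\ref{app:compare} shows, so \eqref{eq:orig} has the corrected one.
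\end{Remk}

\begin{Prop}\label{prop:compare}
The constants of \cite{sun} satisfy
\[
\alpha_{\max}\le\frac{\lambda}{320\,\tau},\qquad c_5\ge100,\qquad c_7\ge1-\alpha\lambda,\qquad C\ge\frac{320\,\tau B^2}{\lambda}.
\]
Consequently, Theorem~\ref{thm:markov} implies \eqref{eq:orig}, and Proposition~\ref{prop:local} implies the per-agent bound \cite[Prop.~2]{sun}, on their entire stepsize ranges. In both, the term involving $k_\alpha$ can be deleted.
\end{Prop}

\section{CONCLUSIONS}

We proved the finite-sample bound for unprojected decentralized TD(0) under Markovian sampling from two scalar recursions. The sampling bias behaves like the disagreement between agents: each update adds an amount of order $\alpha$, and mixing removes a fixed fraction. Since the sequence that tracks the bias is nonnegative, it can be added to the mean-square error and then discarded. The proof of Theorem~\ref{thm:markov} uses the TD direction only through \eqref{eq:facts} with $\lambda\le2$, so it applies unchanged to nonlinear updates with those properties.

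\clearpage
\begin{center}{\Large\bf Supplementary materials}\end{center}
\appendix

\noindent The complete proof of the main theorem consists of Appendices~\ref{app:bias}--\ref{app:markov}.

\section{Proof of Theorem~\ref{thm:consensus}}\label{app:consensus}
\begin{proof}
Taking norms in \eqref{eq:ds} gives
\[
\|\DT(k+1)\|_F\le(w+2\alpha)\|\DT(k)\|_F+\alpha\sqrt M\,r_{\max}.
\]
Iterate, and use $1-w-2\alpha\ge(1-w)/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}
\begin{proof}
In the decomposition
\[
\bg(\bx,\xi)=\bar{\bH}\bx+(\bH(\xi)-\bar{\bH})\bx+(\bH(\xi)-\bar{\bH})\bth^*+(\bb(\xi)-\bar{\bb}),
\]
the last three terms have mean zero. Hence $\E_\pi\|\bg(\bx,\xi)\|^2\le L\|\bx\|^2+3(\beta^2\|\bth^*\|^2+r_{\max}^2)$. By independence and \eqref{eq:expand},
\[
e_{k+1}\le(1-2\alpha\lambda+\alpha^2L)e_k+3\alpha^2(\beta^2\|\bth^*\|^2+r_{\max}^2).
\]
The coefficient of $e_k$ lies in $[0,1-\alpha\lambda]$, because $\lambda^2\le L\le\lambda/\alpha$. Iterating gives the claim.
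\end{proof}

\section{Proof of Lemma~\ref{lem:bias}}\label{app:bias}
\begin{proof}
Put $d_0:=f_0$ and $d_j:=f_j-f_{j-1}$ for $j\ge1$, so that
\[
f_k=\sum_{j=0}^kd_j,\qquad \delta_k=\sum_{j=0}^k\rho^{k-j}\,\E\|d_j\|_\infty.
\]
The function $d_j$ is determined by $s(0),\ldots,s(j)$. For $j\le k$, the Markov property at time $j$ and \eqref{eq:mix} therefore give
\[
\big|\E[d_j(s(k))-\pi d_j]\big|=\Big|\E\sum_{s\in\cS}\big[P^{k-j}(s(j),s)-\pi(s)\big]d_j(s)\Big|\le\nu\rho^{k-j}\,\E\|d_j\|_\infty.
\]
Sum over $j=0,\ldots,k$.
\end{proof}

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}
\begin{proof}
Put $G_k:=2\|\bx_k\|+B$. Then $\|\bg(\bx_k,\xi)\|\le G_k$ for every $\xi$, and $\E G_k^2\le5(e_k+B^2)$ by Cauchy--Schwarz. In particular, $\delta_0\le\|\bx_0\|G_0\le G_0^2/2\le3(e_0+B^2)$.

Since $\bx_j$ is determined by $s(0),\ldots,s(j)$, Lemma~\ref{lem:bias} applies. With \eqref{eq:facts}, it gives
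\[
\E\langle\bx_k,\bg(\bx_k,\xi_k)\rangle=\E f_k(s(k))\le\E[\pi f_k]+\nu\delta_k\le-\lambda e_k+\nu\delta_k.
\]
Substituting in \eqref{eq:expand} proves \eqref{eq:e}.

Next, $\|\bx_{k+1}-\bx_k\|\le\alpha G_k$, and so $2\|\bx_{k+1}\|\le(1+2\alpha)G_k$. For every $\xi$, \eqref{eq:facts} yields
\begin{align*}
&\big|\langle\bx_{k+1},\bg(\bx_{k+1},\xi)\rangle-\langle\bx_k,\bg(\bx_k,\xi)\rangle\big|\\
&\qquad=\big|\langle\bx_{k+1}-\bx_k,\bg(\bx_k,\xi)\rangle+\langle\bx_{k+1},\bg(\bx_{k+1},\xi)-\bg(\bx_k,\xi)\rangle\big|\\
&\qquad\le\alpha G_k\big(G_k+2\|\bx_{k+1}\|\big)\le2\alpha(1+\alpha)G_k^2.
\end{align*}
Hence $\E\|f_{k+1}-f_k\|_\infty\le10\alpha(1+\alpha)(e_k+B^2)\le11\alpha(e_k+B^2)$, which proves \eqref{eq:d}.
\end{proof}

\section{Proof of Theorem~\ref{thm:markov}}\label{app:markov}
\begin{proof}
Since $\lambda\le2$ and $\tau\ge1/(1-\rho)$, the stepsize condition implies
\[
\alpha\le\tfrac1{10},\qquad 50\tau\alpha^2\le\alpha\lambda\le\tfrac12(1-\rho).
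\]
Let $V_k:=e_k+4\alpha\tau\delta_k$. Add $4\alpha\tau$ times \eqref{eq:d} to \eqref{eq:e}. Using $\nu=(1-\rho)\tau$ and $5+44\tau\le50\tau$, we get
\begin{align*}
V_{k+1}&\le(1-2\alpha\lambda)e_k+\frac{1+\rho}{2}\,4\alpha\tau\delta_k+50\tau\alpha^2(e_k+B^2)\\
&\le(1-\alpha\lambda)V_k+50\tau\alpha^2B^2.
\end{align*}
Therefore $e_k\le V_k\le(1-\alpha\lambda)^kV_0+50\alpha\tau B^2/\lambda$. Finally, $\alpha\tau\le1/25$ and $\lambda\le2$ give
\[
V_0\le e_0+12\alpha\tau(e_0+B^2)\le2e_0+25\alpha\tau B^2/\lambda.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}
\begin{proof}
We have $\|\bth_m(k)-\bth^*\|\le\|\DT(k)\|_F+\|\bx_k\|$. Theorem~\ref{thm:consensus} and the inequality $(a+b+c)^2\le4a^2+2b^2+4c^2$ give
\[
\E\|\bth_m(k)-\bth^*\|^2\le4(w+2\alpha)^{2k}\|\DT(0)\|_F^2+\frac{8\alpha^2Mr_{\max}^2}{(1-w)^2}+4e_k.
\]
Now apply Theorem~\ref{thm:markov}. (Applying Theorem~\ref{thm:iid} instead gives a per-agent bound for independent samples.)
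\end{proof}

\section{Proof of Proposition~\ref{prop:compare}}\label{app:compare}
\begin{proof}
We use only definitions from \cite{sun}. There, $K$ is the least positive integer with $(1+\gamma)\tau\max\{B,1\}/K<\lambda/4$. Next, $\alpha_{\max}=\min\{\alpha_0,1/(2K\lambda)\}$, where $\alpha_0>0$ solves
\[
32\alpha_0^3K^6(1+2\alpha_0)^{2K-4}+32\alpha_0+8\alpha_0K^3(1+2\alpha_0)^{K-2}=K\lambda/2.
\]
Also,
\[
c_5=\frac{(3+12\alpha_{\max}^2)^K-1}{2+3\alpha_{\max}^2},
\]
and $c_8'$ equals $32K\|\bth^*\|^2+4Kr_{\max}^2$ plus nonnegative terms, so that $c_8'\ge2KB^2$.

Since $\lambda\le1+\gamma$, we have $K>4\tau$, and thus $K\ge5$. The equation for $\alpha_0$ gives
\[
\alpha_{\max}\le\frac{\lambda}{16K^2}\le\frac{\lambda}{320\,\tau}\le\frac1{160}.
\]
It follows that $c_5\ge(3^K-1)/2.1\ge20K\ge\max\{100,80\tau\}$. Hence $c_7\ge1-\alpha\lambda$ and $C\ge4c_5B^2/\lambda\ge320\tau B^2/\lambda$.

Theorem~\ref{thm:markov} now gives $e_k\le c_5c_7^ke_0+C\alpha$ for all $\alpha<\alpha_{\max}$, which is \eqref{eq:orig} without its last term. If also $\alpha\le(1-w)/4$, then Proposition~\ref{prop:local} gives
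\[
\E\|\bth_m(k)-\bth^*\|^2\le c_9^kV_0'+\frac{8\alpha^2Mr_{\max}^2}{(1-w)^2}+C\alpha,
\]
where $c_9:=\max\{(w+2\alpha_{\max})^2,c_7\}$ and $V_0':=2\max\{4\|\DT(0)\|_F^2,\,2c_5e_0\}$. This is \cite[Prop.~2]{sun} without its last term.
\end{proof}

It remains to justify the correction in Remark~\ref{rem:reading}. Suppose \eqref{eq:orig} held with $c_7\in(0,1)$ independent of $\alpha$. Fix $\bx_0\ne\bm0$, take $k=\lceil\alpha^{-1/2}\rceil$, and let $\alpha\to0$. Since $k_\alpha=\mathcal{O}(\log(1/\alpha))$, the right side of \eqref{eq:orig} tends to zero. On the other hand, $G_{j+1}\le(1+2\alpha)G_j$ gives $\|\bx_k-\bx_0\|\le\frac12[(1+2\alpha)^k-1]G_0\to0$. Thus $e_k\to e_0>0$, a contradiction.

\end{document}
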